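\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}

\title{A full-matrix algorithm with a nearly optimal number of\\ noisy approximate subgradients, for balanced convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full-matrix methods can make the cost of convex optimization logarithmic in the Lipschitz constant, but they must learn their matrix from noisy gradients. We determine what this costs for balanced convex functions on $\R^d$, whose excess value satisfies a triangle inequality up to a constant. The oracle returns an approximate subgradient plus sub-Gaussian noise with a known proxy $\Sigma$. Let $R$ bound the norm of a minimizer and let $\eps$ be the accuracy. Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $R\Sigma^{1/2}/\eps$, and let $k_*$ be the largest $k$ such that $\sigma_k\ge k$. When $\sigma_1^2\le d$, we give an algorithm that uses $\widetilde O(\sum_i\sigma_i^2+d+dk_*)$ queries. This is optimal up to logarithmic factors for every such $\Sigma$, provided that the Lipschitz bound is at least of order $d\eps/R$ and that the approximate subgradient at each new point may be chosen in view of the past. In this model, the worst noise with $\sum_i\sigma_i^2=d$ costs $\widetilde\Theta(d^{4/3})$ queries.
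\end{abstract}

\section{Introduction}

Let $F$ be a convex function on $\R^d$ with a minimizer $\theta^*$ of norm at most $R$. We observe subgradients of norm at most $L$, corrupted by centered noise of covariance $\Sigma$, and we seek a point whose value is within $\eps$ of the minimum. Stochastic gradient descent needs of order $R^2(L^2+\tr\Sigma)/\eps^2$ observations. The term in $\Sigma$ is statistical. The term in $L$ reflects conditioning: without noise, cutting-plane methods replace it by $d\ln(LR/\eps)$ \citep{NY83}.

Full-matrix methods, such as Full AdaGrad \citep{DHS11}, attack conditioning by learning a metric from the gradients. \citet{GLP24} maintain this metric by a rank-one recursion fed with the mean $\hat g$ of a block of $n$ gradients. They prove asymptotic efficiency, observe that the choice of $n$ matters on ill-conditioned problems, and ask for a non-asymptotic account of the role of the dimension. Their proof uses an identity whose centered form is
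\begin{equation}\label{eq:block}
\E[\hat g\hat g^T]=\nabla F\,\nabla F^T+\Sigma/n .
\end{equation}
In their analysis the first term is an error. For a method that aims to remove the dependence on $L$, the first term is the signal and the second is the error. Such a method needs about $d$ rank-one updates, hence about $dn$ gradients. The question is how large $n$ has to be.

The best published bounds that we know are those of \citet{MOSZ25}, who build on \citet{SZ23}. Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $R\Sigma^{1/2}/\eps$. For all convex Lipschitz functions, their stochastic cutting-plane method uses $\widetilde O(d+d\sigma_1^2)$ queries under sub-Gaussian noise, and $\widetilde O(d+d\sum_i\sigma_i^2)$ under a variance bound. They give a matching lower bound for isotropic noise, and ask whether the additive rate $\widetilde O(d+\sum_i\sigma_i^2)$ is attainable in general.

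We find an interaction between dimension and noise that is neither a sum nor a product. It is governed by the index
\[
k_*:=\max\{k\le d:\ \sigma_k\ge k\},\qquad k_*:=0\ \text{ if }\sigma_1<1 .
\]
For balanced functions and approximate subgradients, as defined in Section~\ref{sec:frame}, and when $\sigma_1^2\le d$ and $LR/\eps$ is at least a constant times $d$, the number of queries that is necessary and sufficient is
\begin{equation}\label{eq:main}
\sum_{i=1}^d\sigma_i^2+d\,(1+k_*),
\end{equation}
up to logarithmic factors. This holds for each $\Sigma$ separately. Note that $k_*\le\sigma_1$ and $k_*^3\le\sum_i\sigma_i^2$, so the gain over $d\sigma_1^2$ can be as large as a factor $d$.

The two halves of this result have different restrictions. The upper bound covers exact subgradients, but it requires a balanced function and a known sub-Gaussian proxy. The lower bound holds already for seminorms and Gaussian noise, but its oracle chooses approximate subgradients adaptively. It rules out the additive rate for every method that tolerates such an oracle, and it does not settle the question of \citet{MOSZ25} for exact gradients. We count queries only: the arithmetic cost is at least quadratic in $d$ per step, and the logarithmic factors are large.

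The idea of the algorithm is as follows. Take $R=\eps=1$. By \eqref{eq:block}, a matrix learned from blocks of size $n$ is reliable only along displacements $\Delta$ with $\Delta^T\Sigma\Delta\lesssim n$. If $n>k_*$, this allows a radius $n^{-1/2}$ outside a subspace of dimension less than $n$, and $\widetilde O(n)$ local problems then suffice. We show that all these problems can share the same $\widetilde O(d)$ blocks. Two devices make this possible. Querying the old points again turns a local certificate into a cut that is valid at the distant point $\theta^*$. Repeated extrapolation supplies a good starting point for each local problem.

The other ingredients are classical: space dilation \citep{Shor85}, accuracy certificates \citep{NOR10}, the Online Newton Step \citep{HAK07}, and the reduction to local problems, as with the ball oracles of \citet{CJJ20}. The lower bound combines the hidden chain of \citet{Nem94} with a wall in the spirit of \citet{BJLLS19}. It also places a random linear constraint in front of the chain, as \citet{MSSV22} did to prove memory lower bounds.

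Section~\ref{sec:frame} gives the assumptions. Section~\ref{sec:algo} presents the algorithm and its guarantee, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:appli} evaluates \eqref{eq:main} for several covariances. The proofs are in Section~\ref{sec:proofs}.

\section{Framework}\label{sec:frame}

We write $\|x\|_M^2=x^TMx$ and $G(\theta)=F(\theta)-F(\theta^*)$. The accuracy $\eps>0$ is fixed.

\begin{assumption}\label{a1}
The function $F:\R^d\to\R$ is convex and has a minimizer $\theta^*$ with $\|\theta^*\|\le R$. It is \emph{balanced} with constant $q\ge1$: for all $x,y,z\in\R^d$,
\[
G(x+y-z)\le q\,\big(G(x)+G(y)+G(z)+\eps\big).
\]
\end{assumption}

Balance is invariant under affine changes of variable, so it puts no limit on conditioning, and it requires no smoothness. It holds with $q=1$ if $G(\theta)=\mathcal N(\theta-\theta^*)$ for a seminorm $\mathcal N$. More generally, it holds for sums and expectations of functions $\phi(\mathcal N(\theta-\theta^*))$, where $\phi$ is convex and nondecreasing, $\phi(0)=0$ and $\phi(3t)\le3q\phi(t)$. For example, the risk of least absolute deviation regression, with symmetric unimodal errors independent of the design, is balanced with $q=3$. Functions with very asymmetric level sets have a large $q$.

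\begin{assumption}\label{a2}
A query at $\theta$ returns $g=h(\theta)+\xi$, where $\|h(\theta)\|\le L$ and, for all $\theta'\in\R^d$,
\begin{equation}\label{eq:oracle}
\ip{h(\theta)}{\theta-\theta'}\ge\tfrac9{10}G(\theta)-G(\theta')-\tfrac{\eps}{10}.
\end{equation}
The vector $h(\theta)$ is fixed when $\theta$ is first queried. It may depend on everything that happened before.
\end{assumption}

Thus $h(\theta)$ is a subgradient up to an error $(G(\theta)+\eps)/10$. Any fixed selection of exact subgradients qualifies. If $G$ is the largest absolute residual of a consistent linear system, the oracle may use any equation whose residual is at least $90\%$ of the largest. Repeating a query gives a new noisy observation of the same vector. The function $F$ itself is fixed in advance.

\begin{assumption}\label{a3}
Conditionally on the past and on $h(\theta)$, the noise satisfies $\E\, e^{\ip{v}{\xi}}\le e^{\|v\|_\Sigma^2/2}$ for all $v\in\R^d$.
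\end{assumption}

The algorithm knows $R,L,q,\eps$ and the positive semidefinite matrix $\Sigma$. If the noise is $N(0,\Sigma)$ at every point, $\Sigma$ need not be known. In that case, differences of $O(d+\ln(1/\beta))$ pairs of queries at the origin give $\widehat\Sigma$ with $\Sigma\preceq\widehat\Sigma\preceq4\Sigma$, with probability $1-\beta$ \citep[Section 4.6]{Ver18}. This changes \eqref{eq:main} by a constant factor.

\section{A full-matrix algorithm with shared blocks}\label{sec:algo}

We rescale so that $R=\eps=1$; the eigenvalues of $\Sigma$ are then the $\sigma_i^2$. Let $\beta\in(0,1)$ be the failure probability and $C_0$ a large absolute constant. Set
\[
\bar d=\max(d,\lceil\sigma_1^2\rceil),\qquad
n=1+k_*+\Big\lceil\frac{\tr\Sigma}{\bar d}\Big\rceil,\qquad
\Lambda=\Big\lceil C_0\Big(q+\ln\frac{2\bar d\,(1+LR/\eps)}{\beta}\Big)\Big\rceil .
\]
Let $Q$ have the eigenvectors of $\Sigma$ and the eigenvalues $\max(n,\sigma_i^2/n)$. The other parameters, whose exponents we have not optimized, are
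\[
D=\Lambda^2\bar d,\qquad T=\Lambda^{12}D,\qquad \eta=\Lambda^{-2},\qquad b=2\Lambda^{13}n,\qquad m=\Lambda^4n .
\]

The algorithm works in \emph{phases}. A phase receives $p_0$ with $G(p_0)\le2$ and returns a point with $G\le1$. It keeps a matrix $A$, initially $(DQ)^{-1}$, and a list $\mathcal S$ of stored steps, initially empty. Both are shared by all the epochs of the phase, which we now define.

\subsection{Solving a local problem}

An \emph{epoch} with anchor $p$ and center $c$ approximately minimizes $F(\theta)+\frac12\|\theta-c\|_Q^2$. It starts from $\theta_1=p$ and does the following for $t=1,\dots,T$.
\begin{enumerate}
\item Query $\theta_t$ to get $g'_t$, and set $w_t=1/\max(1,\|g'_t\|_A)$.
\item If $w_t<1$, then with probability $1/b$ draw a block of $b$ queries at $\theta_t$. Let $\hat g_t$ be their mean and $a_t=w_t\hat g_t$. If $|\ip{a_t}{\theta_t-p}|\le\Lambda^2$, store $(\theta_t,w_t,a_t)$ in $\mathcal S$ and update
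\[
A\leftarrow A-\frac{Aa_ta_t^TA}{1+a_t^TAa_t}.
\]
\item Query $\theta_t$ to get $g_t$, and set
\[
r_t=g_t+Q(\theta_t-c),\qquad\theta_{t+1}=\theta_t-\eta\,w_tAr_t .
\]
\end{enumerate}
If $\sum_tw_t<T/2$, the epoch is \emph{discarded} and run again with the same $p$ and $c$, keeping the updated $A$ and $\mathcal S$. Otherwise it is \emph{kept}. At all times,
\begin{equation}\label{eq:M}
M:=A^{-1}=DQ+\sum_{s\in\mathcal S}a_sa_s^T .
\end{equation}

\subsection{Correcting the averaged gradient}

For a kept epoch, let $\Av$ denote the average over $t\le T$ with weights proportional to $w_t$. Put $\bar\theta=\Av\theta_t$, $\bar g=\Av g_t$ and $\bar r=\Av r_t$. The vector $\bar r$ is small in the norm $\|\cdot\|_A$, but it may still have large components along the stored gradients. To remove them, query every stored point $\theta_s$ once more, obtaining $\tilde g_s$, and set
\begin{equation}\label{eq:v}
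\alpha_s=a_s^TA\bar r,\qquad v=\bar g-\sum_{s\in\mathcal S}\alpha_sw_s\tilde g_s .
\end{equation}
The epoch returns $(\bar\theta,v)$. Fresh queries are needed because the coefficients $\alpha_s$ depend on the noise in the old blocks.

\subsection{The complete algorithm}

A \emph{search toward} a point $z$ uses the centers $c_k=p_0+2^{k-\Lambda}(z-p_0)$, $k=1,\dots,\Lambda$. Its first anchor is $p_0$. At stage $k$ it obtains $(\bar\theta,v)$ from a kept epoch with center $c_k$. If $\ip{v}{z-p_0}\ge0$ or $k=\Lambda$, it returns $(\bar\theta,v)$. Otherwise it goes to stage $k+1$ with anchor $2\bar\theta-p_0$.

A phase starts from $z_1=0$ and $\Gamma_0=nI_d$. For $j=1,\dots,m$, it obtains $(\bar\theta_j,v_j)$ from a search toward $z_j$ and sets
\[
\pi_j=\frac1{\Lambda^2+|\ip{v_j}{z_j-p_0}|},\qquad
\Gamma_j=\Gamma_{j-1}+\pi_j^2v_jv_j^T,\qquad
z_{j+1}=\Pi_j\big(z_j-2\pi_j\Gamma_j^{-1}v_j\big),
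\]
where $\Pi_j$ is the projection on the unit ball for the norm $\|\cdot\|_{\Gamma_j}$. The phase returns $\sum_j\pi_j\bar\theta_j/\sum_j\pi_j$.

By \eqref{eq:oracle}, $G(0)\le2^I$ for $I=\lceil\log_2(2L+1)\rceil\le\Lambda$. Starting from $0$, we run one phase for each $i=I-1,\dots,0$, with $F$ and all answers divided by $2^i$. Each output is the next $p_0$. The algorithm is stopped if it is about to exceed $\Lambda^{21}\bar dn$ queries.

\begin{theo}\label{th:upper}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a3}, the algorithm makes at most
\[
\Lambda^{21}\Big(\sum_{i=1}^d\sigma_i^2+\bar d\,(2+k_*)\Big)
\]
queries. With probability at least $1-\beta$, its output $\hat\theta$ satisfies $F(\hat\theta)-F(\theta^*)\le\eps$.
\end{theo}

The proof is in Section~\ref{sec:pup}. The Lipschitz bound enters only through a logarithm. The matrix $A$ is updated $\widetilde O(d)$ times, with blocks of size $\widetilde O(n)$.

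\section{A matching lower bound}\label{sec:lower}

The next theorem applies to all algorithms, whatever their memory and running time.

\begin{theo}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $\Sigma\succeq0$ be arbitrary and let $LR/\eps\ge Cd$. Consider a randomized algorithm that makes at most $N$ queries. Suppose that it returns $\hat\theta$ with $G(\hat\theta)\le\eps$, with probability at least $2/3$, for every $F(\theta)=\mathcal N(\theta-\theta^*)$ with $\mathcal N$ a seminorm and $\|\theta^*\|\le R$, and for every oracle that satisfies Assumption~\ref{a2} with independent $N(0,\Sigma)$ noise. Then
\[
N\ge\frac{c}{\ln^2(2d)}\Big(\sum_{i=1}^d\sigma_i^2+d\,(1+k_*)\Big).
\]
\end{theo}

The proof is in Section~\ref{sec:plow}. If $\sigma_1^2\le d$, then $\bar d=d$. For bounded $q$ and $LR/\eps\ge Cd$, the two theorems then show that \eqref{eq:main} is the query complexity, up to powers of $\ln(dLR/\eps)$.

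In the hard instance, the good points lie near a hidden linear subspace. The algorithm must follow a path along it that turns in about $k_*$ orthogonal directions. Each turn requires $d$ new bits about the subspace, while the noise limits each query to $O(\ln d)$ bits.

\section{Applications}\label{sec:appli}

In this section $q$ is bounded, $LR/\eps\ge Cd$, $\sigma_1^2\le d$, and logarithmic factors are omitted.

\subsection{The worst noise of a given total variance}

Let $K^2=\sum_i\sigma_i^2$. We always have $k_*\le K^{2/3}$. For $1\le K^2\le d^{3/2}$, this order is attained by noise spread evenly over about $K^{2/3}$ directions. In this range the worst-case complexity is therefore $dK^{2/3}$. The statistical term $K^2$ dominates for every $\Sigma$ once $K^2\ge d^{3/2}$, and this exponent cannot be lowered.

\subsection{The effect of correlation}

\citet{GLP24} compare independent coordinates with the correlation matrix $(\varrho^{|i-j|})_{i,j}$. Take this matrix for $\Sigma$, with $\varrho=1-1/d$ and $R=\eps=1$. Then
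\[
(1-\varrho^2)\Sigma^{-1}=\varrho\mathcal L+(1-\varrho)^2I_d+\varrho(1-\varrho)(e_1e_1^T+e_de_d^T),
\]
where $\mathcal L$ is the Laplacian of a path, with eigenvalues $4\sin^2(\pi(i-1)/(2d))$. Interlacing gives $\sigma_i^2\asymp d/i^2$, so that $k_*\asymp d^{1/4}$. The table compares four noises, all of total variance $d$.

\begin{center}
\begin{tabular}{lccc}
\hline
Noise & $k_*$ & Earlier bound $d+d\sigma_1^2$ & Complexity \eqref{eq:main}\\
\hline
Independent coordinates & $1$ & $d$ & $d$\\
Correlation $(1-1/d)^{|i-j|}$ & $d^{1/4}$ & $d^2$ & $d^{5/4}$\\
Flat spectrum of rank $d^{1/3}$ & $d^{1/3}$ & $d^{5/3}$ & $d^{4/3}$\\
Rank one & $1$ & $d^2$ & $d$\\
\hline
\end{tabular}
\end{center}

Independent noise and perfectly correlated noise are both cheap. The expensive noise lies between them.

\section*{Conclusion}

For balanced convex functions and adaptively chosen approximate subgradients, and when $\sigma_1^2\le d$, removing the polynomial dependence on $L$ costs about $d(1+k_*)$ queries in addition to the statistical term. Blocks of size about $1+k_*+\sum_i\sigma_i^2/d$ suffice to learn the matrix. We have not proved the upper bound for all convex functions, nor the lower bound for exact gradients or for a selection $h$ fixed in advance. When $\sigma_1^2>d$, our two bounds differ by the term $\sigma_1^2k_*$.

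\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:upper}}\label{sec:pup}

Dividing $F$ and the answers by $2^i\ge1$ preserves the assumptions with $\eps=1$ and the same $q,L,\Sigma$. It is therefore enough to study one phase. We use freely that $\Lambda\ge C_0q$ and that $C_0$ is large. The constants in $O(\cdot)$ are absolute.

We have $n\le3\bar d$, and $\sigma_i<n$ for $i>k_*$. Hence
\begin{equation}\label{eq:Q}
nI_d\preceq Q\preceq3\bar dI_d,\quad \Sigma\preceq nQ,\quad \Sigma\preceq\bar dI_d,\quad \tr(\Sigma Q^{-1})\le\bar d,\quad \ln\det(Q/n)\le\Lambda n .
\end{equation}
Applying \eqref{eq:oracle} with $\theta'=\theta\pm(y-y')$, and then Assumption~\ref{a1}, gives
\begin{equation}\label{eq:two}
|\ip{h(\theta)}{y-y'}|\le q\big(G(\theta)+G(y)+G(y')+1\big)+\tfrac1{10}.
\end{equation}

Within an epoch, write $h_t=h(\theta_t)$, $\xi_t=g_t-h_t$ and $\hat\xi_t=\hat g_t-h_t$. Let $M_t=A_t^{-1}$ be the matrix after item 2 of step $t$. Define
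\[
Y_t=\ip{h_t+Q(\theta_t-c)}{\theta_t-p},\qquad U_t=Y_t+\Lambda,\qquad
\chi=\sum_{s\in\mathcal S}\alpha_sw_s\big(\tilde g_s-h(\theta_s)\big).
\]
A step is \emph{eligible} if $w_t<1$ and $w_tU_t\le\Lambda^2-1$. This is determined before the coin of item 2 is tossed. An epoch is \emph{admissible} if
\[
G(p)+\tfrac12\|p-c\|_Q^2\le\Lambda-1 .
\]
A phase has at most $E:=m\Lambda=\Lambda^5n$ kept epochs. Put $P:=4ET/b=2\Lambda^6\bar d$.

\begin{lem}\label{l:event}
With probability at least $1-\beta$, the following hold throughout the run, for $y\in\{p_0,\theta^*\}$.
\begin{enumerate}
\item[(a)] Every noise vector satisfies $\|\xi\|_{Q^{-1}}^2\le2\Lambda\bar d$.
\item[(b)] Every block satisfies $\ip{\hat\xi_t}{\theta_t-p}^2\le2\Lambda\|\theta_t-p\|_\Sigma^2/b$.
\item[(c)] In every epoch, $|\sum_{t\le T}w_t\ip{\xi_t}{p-y}|\le\sqrt{2\Lambda T}\,\|p-y\|_\Sigma$ and, for all $t\le T$,
\[
-\sum_{i\le t}w_i\ip{\xi_i}{\theta_i-p}\le\frac{\eta}{2n}\sum_{i\le t}w_i^2\|\theta_i-p\|_\Sigma^2+\frac{n\Lambda}{\eta}.
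\]
\item[(d)] In every kept epoch, $\|\chi\|_{Q^{-1}}\le\sqrt{2\Lambda\bar d}\,\|\alpha\|$ and $|\ip{\chi}{p-y}|\le\sqrt{2\Lambda}\,\|\alpha\|\,\|p-y\|_\Sigma$.
\item[(e)] In every phase, the sum of $\hat\xi\hat\xi^T$ over the first $P$ blocks is at most $DQ$.
\item[(f)] In every phase, the first $2ET$ steps draw at most $P$ blocks. If the phase has at least $8nT$ eligible steps, more than $\Lambda\bar d$ of the first $8nT$ draw a block.
\end{enumerate}
\end{lem}

\begin{proof}
Item (b), the first part of (c) and the second part of (d) are scalar sub-Gaussian tail bounds. Item (a) and the first part of (d) follow from the same bound along each eigenvector of $\Sigma$, together with \eqref{eq:Q}. The second part of (c) is Ville's inequality for the exponential supermartingale with parameter $\eta/n$; note that $w_t$ is known before $g_t$ is drawn.

For (e), fix $x$ with $\|x\|_\Sigma=1$ and let $X=\sqrt b\,\ip{\hat\xi}{x}$. Conditionally on the past, $\E e^{X^2/4}\le\sqrt2$. Markov's inequality and a $1/4$-net of size $9^d$ give
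\[
\sum\hat\xi\hat\xi^T\preceq8(P+3d+\Lambda)\,\Sigma/b\preceq DQ .
\]
Item (f) follows from Chernoff bounds for binomial variables with means $P/2$ and $8nT/b=4\Lambda\bar d$.

Each of these events fails with probability at most $2e^{-\Lambda}$. Because of the query budget there are $O(\Lambda^{21}\bar d^{\,3})$ of them, so a union bound concludes the proof.
\end{proof}

From now on we work on this event. The next lemma controls a single epoch.

\begin{lem}\label{l:epoch}
At all times, $|\mathcal S|\le\Lambda\bar d$. In an admissible epoch,
\begin{equation}\label{eq:U}
U_t\ge\tfrac9{10}G(\theta_t)+\tfrac12\|\theta_t-c\|_Q^2+\tfrac12\|\theta_t-p\|_Q^2,\qquad
-\Lambda\le\ip{h_t}{\theta_t-p}\le U_t,
\end{equation}
and
\begin{equation}\label{eq:ep}
\max_{t\le T+1}\|\theta_t-p\|_{M_{t-1}}^2\le T,\qquad
\sum_{t\le T}w_tY_t\le\frac{4T}{\Lambda},\qquad
\Big\|\sum_{t\le T}w_tr_t\Big\|_{A_T}\le2\Lambda^2\sqrt T .
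\end{equation}
\end{lem}

\begin{proof}
By (a) and \eqref{eq:M}, every noise vector and every mean of noise vectors has $A$-norm at most $\sqrt{2/\Lambda}\le1/8$. A stored vector therefore has $\|a_t\|_{A_{t-1}}\ge3/4$, and it multiplies $\det M$ by at least $3/2$. It also has $\|a_t\|_{(DQ)^{-1}}\le1+L$. Thus
\[
(3/2)^{|\mathcal S|}\le\big(1+|\mathcal S|(1+L)^2/d\big)^d ,
\]
which gives $|\mathcal S|=O(d\ln(2+L))$, and so $|\mathcal S|\le\Lambda\bar d$.

The inequalities \eqref{eq:U} follow from \eqref{eq:oracle} with $\theta'=p$, admissibility, and the identity
\[
2\ip{Q(\theta-c)}{\theta-p}=\|\theta-c\|_Q^2+\|\theta-p\|_Q^2-\|p-c\|_Q^2 .
\]

Let $V_t=\|\theta_t-p\|^2_{M_{t-1}}$, and set $a_t=0$ if step $t$ is not stored. Then $V_1=0$ and
\[
V_{t+1}=V_t+\ip{a_t}{\theta_t-p}^2-2\eta w_tY_t-2\eta w_t\ip{\xi_t}{\theta_t-p}+\eta^2w_t^2\|r_t\|_{A_t}^2 .
\]
We have $w_t\|g_t\|_{A_t}\le5/4$ and $\|Q(\theta_t-c)\|_{A_t}^2\le2U_t/D$. Hence $w_t^2\|r_t\|^2_{A_t}\le4+w_tU_t$. Also $\|\theta_t-p\|_\Sigma^2\le2nU_t$. Summing, and using (c) and the test in item 2, we get
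\[
V_{t+1}+2\eta\sum_{i\le t}w_iY_i\le\Lambda^4|\mathcal S|+2n\Lambda+4\eta^2T+3\eta^2\sum_{i\le t}w_iU_i .
\]
The first two terms on the right add up to at most $\Lambda^{10}\bar d=\eta^2T$. Since $U_i=Y_i+\Lambda$,
\[
V_{t+1}+(2\eta-3\eta^2)\sum_{i\le t}w_iY_i\le4\Lambda\eta^2T .
\]
As $V_{T+1}\ge0$, this proves the second bound in \eqref{eq:ep}. As $Y_i\ge-\Lambda$, it also gives $V_{t+1}\le4\Lambda\eta^2T+2\Lambda\eta T\le T$, which is the first.

Finally, $\eta w_tr_t=M_t(\theta_t-\theta_{t+1})$. Summation by parts yields
\[
\eta\sum_{t\le T}w_tr_t=\sum_{t\le T}\ip{a_t}{\theta_t-p}\,a_t-M_T(\theta_{T+1}-p).
\]
Since $\sum_ta_ta_t^T\preceq M_T$, the $A_T$-norm of the right side is at most $\Lambda^2\sqrt{|\mathcal S|}+\sqrt{V_{T+1}}\le2\sqrt T$.
\end{proof}

The following lemma explains why the blocks can be shared. Each stored mean varies little over a whole level set, and each discarded epoch uses up part of a fixed budget.

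\begin{lem}\label{l:share}
Suppose that all the epochs started so far in the phase are admissible. Then, for all $s\in\mathcal S$ and all $y,y'$ with $G(y),G(y')\le\Lambda$,
\begin{equation}\label{eq:rows}
w_s\,|\ip{h(\theta_s)}{y-y'}|\le\Lambda^3 .
\end{equation}
Moreover, at most $2E$ epochs have been started and at most $P$ blocks have been drawn.
\end{lem}

\begin{proof}
By \eqref{eq:Q} and \eqref{eq:ep}, $\|\theta_t-p\|_\Sigma^2\le nT/D=n\Lambda^{12}$. Item (b) then gives $|\ip{\hat\xi_t}{\theta_t-p}|\le1$ for every block. A stored step thus satisfies $w_t\ip{h_t}{\theta_t-p}\le\Lambda^2+1$, and \eqref{eq:oracle} gives $w_tG(\theta_t)\le2\Lambda^2$. Now \eqref{eq:two} implies \eqref{eq:rows}.

By the same noise bound and \eqref{eq:U}, an eligible step that draws a block is stored. Since $|\mathcal S|\le\Lambda\bar d$, item (f) shows that there have been fewer than $8nT$ eligible steps.

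A discarded epoch has more than $T/2$ steps with $w_t<1$. It also has $U_t\ge0$ and $\sum_tw_tU_t\le2\Lambda T$, so at most $T/4$ of its steps have $w_tU_t>\Lambda^2-1$. It therefore contains at least $T/4$ eligible steps. Hence fewer than $32n$ epochs have been discarded, and at most $E+32n\le2E$ have been started. Item (f) bounds the number of blocks.
\end{proof}

We can now show that the corrected vector $v$ acts as a subgradient between the center $c$ and the distant points $p_0$ and $\theta^*$.

\begin{lem}\label{l:cut}
Suppose that all the epochs so far in the phase are admissible, that the current one is kept, that $G(p_0)\le2$, and that $\|p-y\|\le\Lambda^2$ for $y\in\{p_0,\theta^*\}$. Then, for both values of $y$,
\begin{equation}\label{eq:cut}
\tfrac9{10}G(\bar\theta)+\|\bar\theta-c\|_Q^2\le G(y)+\ip{v}{c-y}+\tfrac14 .
\end{equation}
Moreover,
\begin{equation}\label{eq:size}
\|\bar\theta-c\|_Q\le2\sqrt\Lambda,\qquad\|v\|_{Q^{-1}}\le3\sqrt\Lambda,\qquad|\ip{v}{p_0-\theta^*}|\le\Lambda^2 .
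\end{equation}
\end{lem}

\begin{proof}
Let $\rho=\|\bar r\|_A$. Since $\sum_tw_t\ge T/2$, the bounds \eqref{eq:ep} give
\[
\rho\sqrt D\le4\Lambda^{-4},\qquad \Av Y_t\le8/\Lambda,\qquad \Av U_t\le2\Lambda .
\]
By \eqref{eq:M}, we have $\bar r=DQA\bar r+\sum_s\alpha_sa_s$ and $\rho^2=D\|A\bar r\|_Q^2+\|\alpha\|^2$. Using \eqref{eq:v},
\[
e:=v-Q(c-\bar\theta)=\bar r-\sum_s\alpha_sw_s\tilde g_s=DQA\bar r+\sum_s\alpha_sw_s\hat\xi_s-\chi .
\]
The means $h(\theta_s)$ have cancelled. Each of the three remaining terms has $Q^{-1}$-norm at most $\rho\sqrt D$. For the second we use (e) and Lemma~\ref{l:share}, and for the third we use (d). Thus $\|e\|_{Q^{-1}}\le12\Lambda^{-4}$. Together with \eqref{eq:U}, this proves the first two bounds in \eqref{eq:size}.

Let $\bar h=\Av h_t$. Then $v-\bar h=\Av\xi_t-\sum_s\alpha_sw_sh(\theta_s)-\chi$. We have $\|p-y\|_\Sigma\le\Lambda^2\sqrt{\bar d}$. Items (c) and (d) and the bound \eqref{eq:rows} give
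\begin{equation}\label{eq:err}
|\ip{v-\bar h}{p-y}|\le2\Lambda^2\sqrt{2\Lambda\bar d/T}+\rho\Lambda^3\sqrt{\Lambda\bar d}+\rho\Lambda^2\sqrt{2\Lambda\bar d}=O(1/\Lambda).
\end{equation}
By \eqref{eq:U}, $\Av G(\theta_t)\le3\Lambda$, so \eqref{eq:two} gives $|\ip{\bar h}{p_0-\theta^*}|\le q(3\Lambda+3)+\frac1{10}$. The last bound in \eqref{eq:size} follows from \eqref{eq:err} for the two values of $y$.

Finally, use \eqref{eq:oracle}, the bound \eqref{eq:err}, and Jensen's inequality for $G$ and for $\theta\mapsto\ip{Q(\theta-c)}{\theta-p}$:
\begin{align*}
\tfrac9{10}G(\bar\theta)-G(y)-\tfrac1{10}
&\le\Av Y_t-\Av\ip{Q(\theta_t-c)}{\theta_t-p}+\ip{\bar h}{p-y}\\
&\le\ip{Q(c-\bar\theta)}{\bar\theta-p}+\ip{v}{p-y}+O(1/\Lambda)\\
&=-\|\bar\theta-c\|_Q^2+\ip{v}{c-y}+\ip{e}{p-c}+O(1/\Lambda).
\end{align*}
Since $\|p-c\|_Q\le\sqrt{2\Lambda}$, the term $\ip{e}{p-c}$ is $O(1/\Lambda)$. This proves \eqref{eq:cut}.
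\end{proof}

\paragraph{Study of a search.} Suppose by induction that the $\ell$-th phase, $\ell\le\Lambda$, starts with $G(p_0)\le2$ and $\|p_0\|\le1+2(\ell-1)\sqrt\Lambda$. Its centers obey the same norm bound, because $\|z_j\|\le1$. An admissible anchor is within $\sqrt{2\Lambda}$ of its center. Thus the distance condition of Lemma~\ref{l:cut} holds, and $\|z_j-p_0\|\le\Lambda^2$.

We check by induction that all the epochs are admissible. At the first stage of a search, $p=p_0$ and $\|p_0-c_1\|_Q\le2^{1-\Lambda}\Lambda^2\sqrt{3\bar d}\le1$. If the search goes on after stage $k$, then $\ip{v}{c_k-p_0}<0$. Inequality \eqref{eq:cut} with $y=p_0$ gives $G(\bar\theta)\le5/2$ and $\|\bar\theta-c_k\|_Q^2\le9/4$. By balance, the new anchor $p=2\bar\theta-p_0$ has $G(p)\le8q$. Also
\[
\tfrac12\|p-c_{k+1}\|_Q^2=2\|\bar\theta-c_k\|_Q^2\le\tfrac92 ,
\]
so the next epoch is admissible.

When the search toward $z_j$ stops, $\ip{v_j}{z_j-c_k}\ge0$. Inequality \eqref{eq:cut} with $y=\theta^*$ then gives
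\begin{equation}\label{eq:search}
\tfrac9{10}G(\bar\theta_j)\le\ip{v_j}{z_j-\theta^*}+\tfrac14 .
\end{equation}

\paragraph{Study of a phase.} Let $X_j=\pi_j\ip{v_j}{z_j-\theta^*}$. By \eqref{eq:size}, $|X_j|\le1$, and by \eqref{eq:search}, $X_j\ge-\pi_j/4$. Hence $X_j^2\le|X_j|\le X_j+\pi_j/2$. Since $\theta^*$ lies in the unit ball,
\[
\|z_{j+1}-\theta^*\|^2_{\Gamma_j}\le\|z_j-\theta^*\|^2_{\Gamma_{j-1}}+X_j^2-4X_j+4\pi_j^2\|v_j\|^2_{\Gamma_j^{-1}} .
\]
Using $\Gamma_0\preceq Q$, the bounds \eqref{eq:Q} and \eqref{eq:size}, and $\pi_j\le\Lambda^{-2}$, we obtain
\[
\sum_j\pi_j^2\|v_j\|^2_{\Gamma_j^{-1}}\le\ln\frac{\det\Gamma_m}{\det\Gamma_0}\le\ln\det\frac Qn+\sum_j\pi_j^2\|v_j\|^2_{Q^{-1}}\le\Lambda n+\frac{9m}{\Lambda^3}=10\Lambda n .
\]
Summing over $j$, with $\|\theta^*\|_{\Gamma_0}^2\le n$, gives
\[
\sum_jX_j\le\tfrac16\sum_j\pi_j+14\Lambda n .
\]
The definition of $\pi_j$ and \eqref{eq:size} also give $1\le2\Lambda^2\pi_j+|X_j|$. Therefore $m\le(2\Lambda^2+1)\sum_j\pi_j+14\Lambda n$, and so $\sum_j\pi_j\ge\Lambda^2n/3$. It follows that $\sum_jX_j\le\frac12\sum_j\pi_j$.

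By \eqref{eq:search} and convexity, the output of the phase has $\frac9{10}G\le\frac34$, and hence $G\le1$. By \eqref{eq:size}, its norm is at most $1+2\ell\sqrt\Lambda$. This completes the induction on the phases.

\paragraph{Conclusion.} By Lemma~\ref{l:share}, a phase makes at most $2E(2T+\Lambda\bar d)+Pb\le10ET=10\Lambda^{19}\bar dn$ queries. There are at most $\Lambda$ phases, so the budget is not reached. Finally, $\bar dn\le\tr\Sigma+\bar d(2+k_*)$. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:plow}

We work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and we take $\eps=1$. For $F=\mathcal N(\cdot-\theta^*)$, condition \eqref{eq:oracle} holds as soon as
\begin{equation}\label{eq:legal}
\ip{h}{x}\le\mathcal N(x)\ \text{ for all }x,\qquad\ip{h}{\theta-\theta^*}\ge0.9\,F(\theta)-0.1 .
\end{equation}
We prove the three terms of the bound separately. The first two use standard arguments.

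\paragraph{The term $d$.} Take $R=1$, $\theta^*$ uniform on $\{\pm d^{-1/2}\}^d$ and $F=2\sqrt d\,\|\theta-\theta^*\|_\infty$. Use exact subgradients of the form $\pm2\sqrt d\,e_i$. A successful output determines $\theta^*$. Given the noise and the coins of the algorithm, there are at most $(2d)^N$ possible outputs. Hence $(2d)^N2^{-d}\ge2/3$, and $N\ge d/(4\ln(2d))$.

\paragraph{The term $\sum_i\sigma_i^2$.} Take $R=1$, fix $k$ with $\lambda_k>0$, and let $z$ be the first $k$ coordinates of $\theta$. Let $z^*$ be uniform on $\{\pm k^{-1/2}\}^k$ and $F=10\|z-z^*\|$. Let $h$ be $10$ times the projection of $100(z-z^*)$ on the unit ball. Then \eqref{eq:legal} holds, and $h$ is $1000$-Lipschitz in $z^*$.

Changing one sign of $z^*$ changes the law of the run by at most $2\cdot10^6N/(k\lambda_k)$ in Kullback--Leibler divergence. If $N\le10^{-8}k\lambda_k$, Pinsker's inequality shows that each sign of the output is wrong with probability at least $0.45$. But a successful output has at most $k/100$ wrong signs, so the expected fraction of wrong signs is at most $1/3+1/100$. Therefore
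\[
N\ge10^{-8}\max_kk\lambda_k\ge10^{-8}\,\frac{\tr\Sigma}{1+\ln d}.
\]

\paragraph{The term $dk_*$: the function.} Take $R=2$, $k=\min(k_*,\lfloor d/2\rfloor)$ and $d'=d-k$. Set
\[
\kappa=2\cdot10^5,\qquad\tau=10^{-4},\qquad r=\Big\lfloor\frac{\tau^2k}{40\kappa^2\ln(2d)}\Big\rfloor .
\]
If $r<2$, then $k_*=O(\ln(2d))$ and the first bound suffices. So assume that $r\ge2$, and also that $N\le d^2$. Note that $\lambda_k\ge k^2/4$.

Write $\theta=(z,y)\in\R^k\times\R^{d'}$. Let $V=(v_1,\dots,v_r)$ be a uniformly random orthonormal family in $\R^k$. Independently, let $B$ be a $d'\times k$ matrix with independent $N(0,1)$ entries. Put $u_0=0$, $u_j=r^{-1/2}(v_1+\dots+v_j)$ and $\zeta_j=\sqrt r\,\ip{v_j}{z}$. For $0\le j\le r$, define the norm
\begin{align*}
\|z\|_{(j)}&=\min_{a\in\R^j}\Big\{\|a\|_1+\kappa\sqrt r\,\Big\|z-\sum_{i\le j}a_iu_i\Big\|\Big\}\\
&=\max\big\{\ip{w}{z}:\ \|w\|\le\kappa\sqrt r,\ |\ip{w}{u_i}|\le1\text{ for }i\le j\big\}.
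\end{align*}
The equality is convex duality. We have $\|z\|\le\|z\|_{(r)}\le\|z\|_{(j)}$ and $\|u_r\|_{(r)}\le1$. Let $F=\mathcal N(\cdot-\theta^*)$, where
\[
\mathcal N(z,y)=\max\Big\{\kappa\|3dy-\sqrt rBz\|_\infty,\ \frac{\|z\|_{(r)}}{100},\ 2\max_{j\le r}|\zeta_j|\Big\},\qquad
\theta^*=\Big(u_r,\frac{\sqrt rBu_r}{3d}\Big).
\]
The event $\mathcal B=\{\|B\|_{op}\le3\sqrt{d'}\}$ has probability at least $1-e^{-d'/2}$. On this event, $\|\theta^*\|\le2$ and $\mathcal N\le6\kappa d\,\|\cdot\|$. The instance therefore respects $R$ and $L$ if $C\ge12\kappa$.

\paragraph{The oracle.} We first define an ideal oracle. It keeps a counter $J$, initially $0$, and it reuses the earlier mean at a repeated point. At a new point it computes
\[
\widehat F=\max\Big\{\kappa\|3dy-\sqrt rBz\|_\infty,\ \frac{\|z\|_{(J)}}{100},\ 2\max_{j\le J}|\zeta_j-1|\Big\}.
\]
It also computes a maximizer $w$ in the dual formula for $\|z\|_{(J)}$, chosen as a function of $z,v_1,\dots,v_J$.
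\begin{itemize}
\item If $\widehat F<1.9$ and $J<r$, it uses $h=(-2\sqrt r\,v_{J+1},0)$ and increases $J$ by one.
\item Otherwise it takes the first term that attains $\widehat F$. For the first or the third term, $h$ is the gradient of an active affine piece. For the second, $h=(w/101,0)$.
\end{itemize}
Call the point \emph{regular} if, for all $j>J$,
\[
|\zeta_j|\le\tau\|z\|\qquad\text{and}\qquad|\ip{w}{u_j-u_J}|\le\tau .
\]

At a regular point, the mean satisfies \eqref{eq:legal}. The first condition is clear except for the second term, where it holds because $|\ip{w}{u_j}|\le1+\tau$ for all $j\le r$. For the second condition, note that $\|z\|\le100\widehat F$, so
\[
F(\theta)\le\max\big(\widehat F+0.01,\ 2+0.02\widehat F\big),
\]
and the second entry is absent when $J=r$. Under the first rule, $F(\theta)\le2.04$ and $\ip{h}{\theta-\theta^*}=2(1-\zeta_{J+1})\ge1.96$. Under the second rule, $\ip{h}{\theta-\theta^*}\ge0.99\widehat F-0.01$. This is at least $0.9F(\theta)-0.1$, since either $\widehat F\ge1.9$ or $J=r$.

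The real oracle follows the ideal one until the first irregular point, and from then on uses exact subgradients at new points. On $\mathcal B$, it satisfies Assumption~\ref{a2}.

\paragraph{A successful run reveals the whole chain.} Consider the run with the ideal oracle. As long as the counter is at most $j$, the run depends on $V$ only through $v_1,\dots,v_j$. Hence, given the past, the vectors $v_j$ and $(u_j-u_J)/\|u_j-u_J\|$ for $j>J$ are each uniform on the unit sphere of a subspace of dimension at least $k/2$. By concentration on the sphere, each regularity inequality fails with probability at most
\[
2\exp\Big(-\frac{k\tau^2}{4\kappa^2r}\Big)\le2(2d)^{-10}.
\]
So all new query points and the output are regular, except with probability $1/20$. Here the output is judged with the final value of the counter.

If this final value is less than $r$, a regular output has
\[
F\ge\max\big(2-2\tau\|z\|,\ (\|z\|-1)/100\big)>1 .
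\]
Consequently, in the ideal run, the event that $\mathcal B$ holds and the counter reaches $r$ has probability at least $\frac23(1-e^{-d'/2})-\frac1{20}\ge\frac12$.

\paragraph{Revealing the chain requires much information on $B$.} Let $\mathcal T$ consist of the coins of the algorithm, the answers in the ideal run, and one label per query. The label records which rule and which term produced the mean and, for the first term, the row and the sign. It takes at most $2d+3$ values.

Fix $1\le j<r$, and consider the query $(z,y)$ at which the counter moves from $j$ to $j+1$. Write $\sqrt r\,z=\sum_{i\le j}\zeta_iv_i+z^\perp$. Since $\widehat F<1.9$ at this query,
\[
\|3dy-\sqrt rBz\|_\infty\le2/\kappa,\qquad\|z^\perp\|\le190/\kappa,\qquad\zeta_j\ge1/20 .
\]
The vector $\hat b_j=\zeta_j^{-1}\big(3dy-\sum_{i<j}\zeta_iBv_i\big)$ is a function of $\mathcal T$, $V$ and $Bv_1,\dots,Bv_{j-1}$; set it to $0$ if there is no such query. If the query exists and $\mathcal B$ holds,
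\[
\|\hat b_j-Bv_j\|\le20\,(2+570)\sqrt{d'}/\kappa\le\sqrt{d'}/10 .
\]
Given $V$, the vectors $Bv_i$ are independent standard Gaussian vectors in $\R^{d'}$. A ball of radius $\sqrt{d'}/10$ has Gaussian measure at most $(e/100)^{d'/2}\le e^{-d'}$. Fano's inequality gives $I(Bv_j;\mathcal T\mid V,Bv_1,\dots,Bv_{j-1})\ge d'/2-\ln2$. By the chain rule for mutual information,
\begin{equation}\label{eq:info}
I(B;\mathcal T\mid V)\ge(r-1)(d'/2-\ln2).
\end{equation}

\paragraph{Each query carries little information on $B$.} A label carries at most $\ln(2d+3)$ nats. Given $V$, the past and the label, the mean is known, except possibly for a term $\pm\kappa\sqrt rB_i$ in the $z$ coordinates, where $B_i$ is a row of $B$. The noise in these coordinates is independent of the rest and has covariance at least $\lambda_kI_k$. Comparing with the Gaussian law in which this term is removed, the answer carries at most
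\[
\frac{\kappa^2r}{2\lambda_k}\,\E\max_i\|B_i\|^2\le\frac{12\kappa^2r}{k}\le1
\]
further nats. Here we used $\E\max_i\|B_i\|^2\le4\ln(d\,2^{k/2})\le6k$. Hence $I(B;\mathcal T\mid V)\le N(1+\ln(2d+3))$.

Comparing with \eqref{eq:info} gives $N\ge c\,dk_*/\ln^2(2d)$. The three bounds together prove the theorem. \qed

\end{document}
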